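# Testing whether the true spatial weights matrix is a candidate in multivariate spatial autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of spatial weights matrix selection has two regimes, according to whether the candidates include the true matrix. We ask whether one cross-section can tell which regime holds. Starting from a lattice candidate, we let the true matrix move a fixed share of each row's weight to $d$ unobserved, randomly placed links. In the Gaussian multivariate spatial autoregressive model with any fixed number $q$ of responses, the resulting law is contiguous to one in which the candidate is true. Hence no test is consistent, and a consistent selection rule settles on the wrong matrix with a squared loss of order $n$. We derive the limit experiment and the exact maximin power when the intercept and the error covariance are unknown. The usable information lies entirely in sample moments of order three and higher. For well-conditioned spatial effects, the large-sample power tends to one if and only if $q/d^{4/3}\to\infty$. We also give a skewness test that needs no alternative network and is valid without normality.

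## 1. Introduction

The spatial autoregressive (SAR) model of Cliff and Ord (1973) describes dependence between units through a spatial weights matrix. When each unit has several responses, the multivariate spatial autoregressive (MSAR) model also lets one response affect the other responses of neighboring units. Yang and Lee (2017) studied its quasi-likelihood estimation, and Zhu et al. (2020) proposed a least squares estimator.

In practice the weights matrix is chosen from a list. Zhang and Yu (2018) developed Mallows type selection and averaging for the SAR model, and Miao et al. (2025) extended these methods to the MSAR model. If the list contains the true matrix, selection is consistent. Otherwise the methods only match the best candidate or the best average, whose loss may be of order $n$. Miao et al. (2025) remark that it is hard to know which case applies. This paper determines how hard it is, and whether additional responses help.

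The J-test of Kelejian (2008) and the generalized Moran test of Liu and Prucha (2018) require the rival matrices to be named. Lee, Phillips and Rossi (2020) proposed an omnibus conditional moment test. With panel data, an unspecified network can be identified (de Paula, Rasul and Souza, 2019) or tested for (Jung and Liu, 2023), and the latter test needs more periods than units. Gao et al. (2026) proved an impossibility result for specification tests of exposure mappings in experiments. Li and Lunde (2026) showed how a random network of growing degree changes the variance of a sample mean. To our knowledge, the best attainable power against an unspecified network in a cross-section has not been determined.

The closest mathematical work is on the broken sample problem (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025), where two i.i.d. samples with a known joint law may be linked by a hidden matching. Jiao et al. (2025) found its detection threshold and built optimal tests from empirical averages of eigenfunctions, an idea that we also use. Our problem has one spatially dependent sample, feedback through the hidden links, several links per unit and unknown parameters. The unknown parameters remove the two leading orders of information and change the threshold. Efron (2009) described a related confounding of row and column correlations.

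We obtain the following results for lattice candidates.

1. A Gaussian MSAR model with a hidden random network is contiguous to a correctly specified model. This holds for every stable spatial effect and every hidden share below one, and the limit of the likelihood ratio is explicit.
2. We find the exact maximin power, together with feasible tests that approach it.
3. When each unit has $d$ hidden links, the number of responses needed for detection is of order $d^{4/3}$.
4. A variant of the skewness statistic of Mardia (1970) reaches this threshold for positive definite spatial effects. Its null limit is chi-squared for arbitrary candidates and non-normal errors.

Section 2 describes the two models, and Section 3 compares their likelihoods. Section 4 treats testing, Section 5 evaluates the bounds, and Section 6 concludes. The proofs are collected in the Appendices.

## 2. Multivariate Spatial Autoregressive Model with a Hidden Network

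Unit $i$ has responses $y_i\in\mathbb R^q$ and covariates $x_i\in\mathbb R^p$, which form the rows of $Y$ and $X$. The MSAR model with an intercept is
$$
y_i=c+D^T\sum_jW_{ij}y_j+B^Tx_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}
$$
The weights matrix $W$ is nonnegative, with zero diagonal and unit row sums. The spectral radius of $D$ satisfies $\operatorname{spr}(D)<1$. The errors are i.i.d. with mean zero and covariance $\Sigma$. As in Miao et al. (2025), $p$ and $q$ stay fixed as $n\to\infty$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

We wish to test whether the true matrix belongs to a candidate set $\mathcal W$. Let $V\in\mathcal W$, and let $P_0$ be the law of $(X,Y)$ under (1) with $(W,D,c,\Sigma)=(V,D_0,c_0,\Sigma_0)$. We assume the following.

**(C1)** The units are the $n=N^s$ sites of the torus $(\mathbb Z/N\mathbb Z)^s$. Moreover $V_{ij}=v(j-i)$ for a fixed probability vector $v$ on $\{k\in\mathbb Z^s:0<|k|_\infty\le R\}$.

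**(C2)** The covariates are i.i.d. $N(0,I_p)$. The errors are Gaussian and independent of the covariates.

Condition (C1) covers the periodic versions of the left, left-right, rook and queen matrices in the simulations of Miao et al. (2025). Condition (C2) matches their main design after standardization. Under $P_0$,
$$
y_i=\nu+\sum_kG_k(B^Tx_{i+k}+\varepsilon_{i+k}),\qquad G_k=\sum_{a\ge0}(V^a)_{0k}(D_0^T)^a,
$$
where $\nu=(I-D_0^T)^{-1}c_0$. The covariance of $y_i$ is $\Gamma=\sum_kG_k(B^TB+\Sigma_0)G_k^T$.

For the alternative, fix $\eta\in(0,1)$ and an integer $d\ge1$. Unit $i$ has hidden links to $J_{i1},\dots,J_{id}$. These are uniform on the other $n-1$ sites, and independent of each other and of everything else. Put $U_{ij}=d^{-1}\#\{l:J_{il}=j\}$ and
$$
W=(1-\eta)V+\eta U,\quad D=\frac{D_0}{1-\eta},\quad c=c_0-\eta D^T\nu,\quad \Sigma=\Sigma_0-\frac{\eta^2}{d}D^T\Gamma D. \tag{2}
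$$
Let $P_1$ be the law of $(X,Y)$ under (1) and (2), with $U$ unobserved. We allow $c_0$ and $\Sigma_0$ to depend on $n$ as long as they converge, and we require the alternative to be a proper model.

**(C3)** $\operatorname{spr}(D)<1$, and the limit of $\Sigma$ is positive definite.

**Remark 1.** The alternative is not local, since $\|W-V\|_F^2$ is of order $n$. The matching in (2) also does not restrict it. Every $(D,B,c,\Sigma)$ with $\operatorname{spr}(D)<1$ and $\Sigma\succ0$ arises from some $(c_0,\Sigma_0)$, because the map (8) in Appendix A is a contraction. Finally, power under $P_1$ is an average over networks, so our upper bounds on it also bound the worst-case power over deterministic networks.

## 3. Indistinguishability of Spatial Weights Matrices

Define the standardized residuals and responses
$$
e_i=\Sigma_0^{-1/2}\Big(y_i-c_0-D_0^T\sum_jV_{ij}y_j-B^Tx_i\Big),\qquad z_i=\Gamma^{-1/2}(y_i-\nu).
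$$
Under $P_0$ both are standard normal, and the $e_i$ are independent. With $A=(\eta/d)\Sigma_0^{-1/2}D^T\Gamma^{1/2}$, the alternative reads
$$
e_i=A\sum_{l=1}^dz_{J_{il}}+\Sigma_0^{-1/2}\varepsilon_i,\qquad \Sigma_0^{-1/2}\varepsilon_i\sim N(0,I-dAA^T). \tag{3}
$$

Let $H_m(e)$ be the vector of orthonormal Hermite polynomials of total degree $m$ in $e\in\mathbb R^q$. We regard it as a symmetric tensor, in a space of dimension $N_m=\binom{q+m-1}{m}$. For a matrix $C$, let $C^{(m)}$ be the restriction of $C^{\otimes m}$ to symmetric tensors, so that $\|C^{(m)}\|=\|C\|^m$. If $e,z$ are jointly Gaussian standard normal vectors with $Eez^T=C$, then $EH_m(e)H_m(z)^T=C^{(m)}$, and different degrees are uncorrelated. For $m\ge1$, set
$$
\xi_{m,n}=n^{-1/2}\sum_iH_m(e_i),\qquad u_{m,n}=dA^{(m)}n^{-1/2}\sum_iH_m(z_i).
$$

Write $F_k=\eta\Sigma_0^{-1/2}D^TG_k\Sigma_0^{1/2}$ and $\Psi=I+\Sigma_0^{-1/2}B^TB\Sigma_0^{-1/2}$. Under $P_0$, the matrices $\operatorname{Cov}(u_{m,n},\xi_{m,n})$ and $\operatorname{Var}(u_{m,n})$ converge to
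$$
\Lambda_m=d^{1-m}\sum_kF_k^{(m)},\qquad \Xi_m=d^{2-2m}\sum_k\Big(\sum_jF_{j+k}\Psi F_j^T\Big)^{(m)}. \tag{4}
$$
Here the sums run over $\mathbb Z^s$, and all matrices take their limiting values.

Let $\xi_m\sim N(0,I)$ and $\omega_m\sim N(0,\Xi_m-\Lambda_m\Lambda_m^T)$, $m\ge1$, be independent. Put $u_m=\Lambda_m\xi_m+\omega_m$ and
$$
\ell_m(\xi,u)=\langle\xi,u\rangle-\tfrac12|u|^2+\log\det(I-\Lambda_m).
$$

**Theorem 3.1.** *Under (C1)–(C3), $P_0$ and $P_1$ are mutually contiguous. Under $P_0$,*
$$
\log\frac{dP_1}{dP_0}=\sum_{m\ge1}\ell_m(\xi_{m,n},u_{m,n})+o_p(1)\ \Rightarrow\ \sum_{m\ge1}\ell_m(\xi_m,u_m).
$$

Appendix B contains the proof. The theorem implies that no test of asymptotic level below one has power tending to one. Under the limiting alternative, $\omega_m$ keeps its law and
$$
\xi_m=(I-\Lambda_m)^{-1}(\xi_m'+\omega_m), \tag{5}
$$
where the $\xi'_m$ are independent standard normal vectors. Thus the hidden network shows only in the $n^{-1/2}$ fluctuations of sample moments.

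**Corollary 3.2.** *Assume (C1)–(C3). A rule that selects $V$ with probability tending to one under $P_0$ does the same under $P_1$. Averaging weights that concentrate on $V$ under $P_0$ also do so under $P_1$. If $BD\ne0$ and $\|\hat\mu-E(Y\mid X)\|_F^2=o_p(n)$ under $P_0$, then under the alternative*
$$
n\big/\|\hat\mu-E(Y\mid X,U)\|_F^2=O_p(1).
$$

The corollary applies to the Mallows selector whenever the consistency theorem of Miao et al. (2025) holds under $P_0$. A stable selection, or an averaging weight near one, therefore does not show that the chosen matrix is true.

## 4. Specification Testing of Spatial Weights Matrix

The intercept and the error covariance are unknown in practice. For $h=(h_1,h_2)$, with $h_1\in\mathbb R^q$ and $h_2$ a symmetric matrix, replace $(c_0,\Sigma_0)$ by
$$
c_0+n^{-1/2}\Sigma_0^{1/2}h_1,\qquad \Sigma_0+(2/n)^{1/2}\Sigma_0^{1/2}h_2\Sigma_0^{1/2}.
$$
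Call the resulting laws $P_{0,h}$ and $P_{1,h}$.

Let $Q_0$ be the law of $(\xi_m,u_m)_{m\ge3}$, and define $Q_1$ by $dQ_1/dQ_0=\exp\sum_{m\ge3}\ell_m$. For $\alpha\in(0,1)$, let $\beta^*$ be the power of the level $\alpha$ Neyman–Pearson test of $Q_0$ against $Q_1$. We use two further conditions.

**(C4)** Under $P_0$, the estimators $\hat D$ and $\hat B$ are $\sqrt n$-consistent for $D_0$ and $B$.

**(C5)** $\|\Sigma_0^{1/2}D\Sigma_0^{-1/2}\|\le\rho<1$ and $\|\Psi\|\le\psi$. We then write $\kappa=\eta\rho/\{1-(1-\eta)\rho\}<1$.

Estimators satisfying (C4) are available under the conditions of Yang and Lee (2017) or Zhu et al. (2020). Condition (C5) only makes the constants explicit.

**Theorem 4.1.** *Assume (C1)–(C3).*

*(i) If the tests $\varphi_n$ satisfy $\limsup_nE_{0,h}\varphi_n\le\alpha$ for every $h$, then*
$$
\inf_h\liminf_nE_{1,h}\varphi_n\le\beta^*.
$$

*(ii) Suppose that (C4) holds and $\beta^*>\alpha$. Reject when $\sum_{m=3}^M\ell_m(\xi_{m,n},u_{m,n})$ exceeds its limiting null $(1-\alpha)$-quantile, with both evaluated at estimated parameters. For large $M$ and every $h$, this test has asymptotic size $\alpha$ and a limiting power $\beta_M$ that does not depend on $h$. Moreover $\beta_M\to\beta^*$.*

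*(iii) Under (C5),*
$$
\beta^*\le\alpha+\Big\{\frac{d^2}{2(1-\kappa^3)}\sum_{m\ge3}\binom{q+m-1}{m}\Big(\frac{\psi\kappa^2}{d^2}\Big)^m\Big\}^{1/2}. \tag{6}
$$

The proof is in Appendix C. Parts (i) and (ii) identify $\beta^*$ as the maximin power. Knowing $D_0$ and $B$ would not raise it, because part (i) allows the test to use them.

The optimal test uses normality and the values of $\eta$ and $d$. We now give a test that uses none of these. Let $q\ge3$ and $\hat r_i=y_i-\hat D^T\sum_jV_{ij}y_j-\hat B^Tx_i$. Let $\bar r$ and $\hat\Sigma$ be the sample mean and covariance of the $\hat r_i$, and put $\hat e_i=\hat\Sigma^{-1/2}(\hat r_i-\bar r)$. Define
$$
T_n=\frac1n\sum_{a_1<a_2<a_3}\Big(\sum_i\hat e_{ia_1}\hat e_{ia_2}\hat e_{ia_3}\Big)^2,\qquad f=\binom q3 .
$$
This is the part of Mardia's skewness statistic that involves three distinct coordinates. We reject when $T_n$ exceeds the upper $\alpha$-quantile $\chi^2_{f,\alpha}$. For its null distribution, (C1)–(C3) can be replaced by the following.

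**(C6)** $V$ is any sequence of weights matrices, and $\operatorname{spr}(D_0)<1$. The design is independent of the errors, with $\sup_{n,i}E|x_i|^4<\infty$. The vector $\Sigma_0^{-1/2}\varepsilon_i$ has a fixed law with independent coordinates and finite fourth moments.

Independence of the standardized coordinates is the first condition of Miao et al. (2025). Here it supplies the restriction that is tested.

**Theorem 4.2.** *Under (C4) and (C6), $T_n\Rightarrow\chi_f^2$ when $V$ is the true matrix. Under (C1)–(C4), the limiting power against every $P_{1,h}$ is at least*
$$
\Pr\big(\chi_f^2>\|I-\Lambda_3\|^2\chi^2_{f,\alpha}\big). \tag{7}
$$

See Appendix D for the proof. To test the whole list $\mathcal W$, one applies the test to the candidate chosen by a consistent selector. By Corollary 3.2, this changes neither limit.

The limiting powers are functions of $q$ and $d$, which we now let vary.

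**Theorem 4.3.** *Fix $v,\alpha,\eta,\psi$ and $0<\rho'\le\rho<1$. Consider a sequence of designs satisfying (C1), (C2), (C5) and $d>\psi\kappa^2$, in which all eigenvalues of $D$ have modulus at least $\rho'$. Then (C3) holds, and:*

*(i) $\beta^*\to\alpha$ if $q/d^{4/3}\to0$.*

*(ii) $\beta^*\to1$ if and only if $q/d^{4/3}\to\infty$.*

*(iii) If $\Sigma_0^{1/2}D\Sigma_0^{-1/2}$ is symmetric positive definite and $q/d^{4/3}\to\infty$, then the bound (7) tends to one.*

Appendix E gives the proof.

**Remark 2.** Degree $m$ has about $q^m$ coordinates, each perturbed by an amount of order at most $d^{1-m}$. Its information is therefore of order at most $q^m/d^{2m-2}$. The intercept absorbs degree one and the error covariance absorbs degree two. The first remaining term is $q^3/d^4$, which explains the exponent.

## 5. Numerical Examples

The numbers below are evaluations of (6) and (7) at $\alpha=0.05$. They are large-sample bounds, and no simulation is involved. In each case $\eta=1/2$ and $\psi=2$, so half of every row's weight lies on hidden links.

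| Spatial effect | $q$ | $d$ | Limiting power |
|---|---|---|---|
| (C5) with $\rho=0.6$ | 2 | 4 | maximin power at most 0.071 |
| (C5) with $\rho=0.6$ | 10 | 10 | maximin power at most 0.075 |
| $D=0.8I$ | 20 | 1 | power of $T_n$ at least 0.93 |

In the bivariate case, four hidden links per unit are almost invisible however large the sample is. With twenty responses, one strong hidden link per unit is detected with high probability, without any information about where the links point.

## 6. Concluding Remarks

With a fixed number of responses, no generally valid test can consistently decide whether a candidate set contains the true weights matrix. Additional responses help, and order $d^{4/3}$ of them are needed against $d$ hidden links per unit.

Three limitations remain. First, the power results concern lattice candidates and Gaussian designs. On irregular candidates the responses have unequal variances, which may make hidden links easier to detect under normality. Second, power is averaged over a uniformly random network, and we do not claim that $T_n$ detects every deterministic one. Third, Theorem 4.3 takes $n\to\infty$ first, so it does not say how large $n$ must be relative to $q$.

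# Appendices

## Appendix A. Technical Lemmas

Let $P$ be the joint law of $(U,X,Y)$ under the alternative, and let $V_0=(1-\eta)V$. Constants denoted by $C$ do not depend on $n$.

Fix $\rho_1\in(\operatorname{spr}(D),1)$. In a suitable Euclidean norm, $\|D^T\|\le\rho_1$. In that norm,
$$
\sum_k\|\eta D^TG_k\|\le\kappa_1:=\frac{\eta\rho_1}{1-(1-\eta)\rho_1}<1.
$$
It follows that $\operatorname{spr}(\Lambda_m)\le\kappa_1^m$, and that the following map is a contraction:
$$
S\mapsto \frac{\eta^2}{d}\sum_kD^TG_kSG_k^TD. \tag{8}
$$

We use Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6) and three standard Gaussian facts (Janson, 1997).

* **(G1) Mehler's formula.** If standard normal vectors $e,z$ are jointly Gaussian with cross-covariance $S$ and $\|S\|<1$, the ratio of their joint density to the product of the marginals is $\sum_{m\ge0}\langle H_m(e),S^{(m)}H_m(z)\rangle$.
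* **(G2) Maximal correlation.** The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation.
* **(G3) Diagram formula.** Consider a Gaussian field with uniformly absolutely summable covariances, and sums $n^{-1/2}\sum_i$ of fixed polynomials in the field near $i$. Their joint cumulants of order $r\ge2$ are $O(n^{1-r/2})$, since each connected diagram contributes $O(n)$ before normalization.

Under $P_0$, (G3) gives laws of large numbers for such polynomials. It also shows that the empirical law of $(e_i,z_{i+k})$ converges weakly, in probability, to a fixed Gaussian law, and that $(\xi_{m,n},u_{m,n})_{m\le M}\Rightarrow(\xi_m,u_m)_{m\le M}$.

**Lemma A.1.** *Let $t_a=\operatorname{tr}W^a-\operatorname{tr}V_0^a\ge0$. Then $Et_a\le Ca^{s+2}$. Given $U$, the $z_i$ are centered Gaussian with uniformly bounded variances, and*
$$
E\sum_i\|\operatorname{Var}(z_i\mid U)-I\|=O(1),\qquad E\sum_{i,j}\|\operatorname{Cov}(z_i,z_j\mid U)\|=O(n).
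$$
*The same holds for the $e_i$.*

*Proof.* Centering and boundedness follow from (2) and the Neumann series, because $W$ is stochastic.

We compare the network with an unfolded version. Start with one copy of the torus. Recursively, let each hidden link $(i,l)$ of each copy point to site $J_{il}$ in a new copy of its own. Run (1) on this network with independent covariates and errors at all sites.

By translation invariance, all responses then have the same covariance $\Gamma'$. Each copy follows the model with weights $V$ and effect $D_0$, with i.i.d. errors of covariance $\Sigma'=\Sigma+\eta^2D^T\Gamma'D/d$. Thus $\Sigma'-\Sigma_0$ is a fixed point of (8), and so it is zero. Each copy therefore has exactly the law $P_0$.

View $W$ as a random walk that takes either a lattice step or a hidden link. Let $p_{ab}(i,j)$ be the probability that independent walks of lengths $a$ and $b$ from $i$ and $j$ end at the same site. Let $p'_{ab}(i,j)\le p_{ab}(i,j)$ be the same probability in the unfolded network, starting in the first copy. The covariance of $(x_i,y_i)$ with $(x_j,y_j)$ is $\sum_{a,b}p_{ab}(i,j)C_{ab}$ with $\|C_{ab}\|\le C\rho_1^{a+b}$. The unfolded covariance is the same sum with $p'$ in place of $p$.

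Reveal hidden links as the walks use them. Call a run *separated* if the endpoints of the revealed links are at distance more than $2R(a+b+2)$ from each other and from $i$. A run fails to be separated with probability at most $C(1+a+b)^{s+2}/n$. On a separated run with $|i-j|_\infty\le2R$, induction on the steps shows that distinct visited copies project to disjoint sets of sites. Hence
$$
E\{p_{ab}(i,j)-p'_{ab}(i,j)\}\le C(1+a+b)^{s+2}/n .
$$
Taking $j=i$ and $b=0$ bounds $Et_a$. Summing over $a,b$ gives the first displayed bound, since $e_i$ and $z_i$ are affine in the $(x_j,y_j)$ with $|j-i|_\infty\le R$.

For the second bound, draw $j$ uniformly and treat it as one more endpoint. Separated walks then cannot meet, so $E\sum_jp_{ab}(i,j)\le C(1+a+b)^{s+2}$. ∎

**Lemma A.2.** *The ratio $\Delta=\det(I-W\otimes D^T)/\det(I-V\otimes D_0^T)$ satisfies $\sup_nE(\Delta^2+\Delta^{-2})<\infty$.*

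*Proof.* We have
$$
\log\Delta=-\sum_{a\ge1}a^{-1}\operatorname{tr}(D^a)\,t_a. \tag{9}
$$
Since $|\operatorname{tr}D^a|\le q\rho_1^a$, it follows that $|\log\Delta|\le-q\log\det(I-\Pi)$, where $\Pi=\eta\rho_1U(I-\rho_1V_0)^{-1}$. The rows of $\Pi$ are independent and nonnegative, each sums to $\kappa_1$, and $E\Pi_{ij}\le\kappa_1/(n-1)$.

Order the sites, and regard $\Pi$ as a killed Markov chain. For $j\le i$, let $\gamma_{ji}$ be the probability that the chain from $j$ reaches $i$ before any later site, with $\gamma_{ii}=1$. Successive Schur complements give
$$
\det(I-\Pi)=\prod_i(1-p_i),\qquad p_i=\sum_{j\le i}\Pi_{ij}\gamma_{ji}\le\kappa_1.
$$
The number $\gamma_{ji}$ depends only on the rows before $i$. Also $\sum_i\gamma_{ji}$ is at most the expected lifetime $(1-\kappa_1)^{-1}$. So the conditional means $\bar p_i$ of $p_i$ given the earlier rows satisfy $\sum_i\bar p_i\le2\kappa_1/(1-\kappa_1)$ surely.

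Choose $C$ with $(1-p)^{-2q}\le1+Cp$ on $[0,\kappa_1]$. The partial products of $(1+Cp_i)e^{-C\bar p_i}$ form a supermartingale. Therefore $E\det(I-\Pi)^{-2q}\le\exp\{2C\kappa_1/(1-\kappa_1)\}$. ∎

Let $g(e,z^1,\dots,z^d)$ be the $N(A\sum_lz^l,\,I-dAA^T)$ density at $e$, divided by the standard normal density at $e$. Define
$$
1+\delta_i=(n-1)^{-d}\sum_{j_1,\dots,j_d\ne i}g(e_i,z_{j_1},\dots,z_{j_d}),\qquad \tilde L=\prod_i(1+\delta_i).
$$
The next lemma is a second-order expansion of the kind used for mean-field systems (Shiga and Tanaka, 1985).

**Lemma A.3.** *Under $P_1$, $\tilde L=O_p(1)$. Under $P_0$, for a constant $c_1$,*
$$
\log\tilde L=\sum_{m\ge1}\{\langle\xi_{m,n},u_{m,n}\rangle-\tfrac12|u_{m,n}|^2\}-c_1+o_p(1).
$$
*Under $P_0$, the tails of this series tend to zero in $L^1$, uniformly in large $n$.*

*Proof.* By (C3), choose $\theta\in(0,1)$ with $\sqrt d\,\|A\|\le\theta^2$ for large $n$. Consider the Hilbert space valued map $\Phi(e)=(\theta^mH_m(e))_{m\ge1}$. By (G1),
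$$
1+\|\Phi(e)\|^2=(1-\theta^4)^{-q/2}\exp\{\theta^2|e|^2/(1+\theta^2)\}.
$$
The coefficient of $|e|^2$ is below $1/2$. So for some $\epsilon>0$, $E\|\Phi\|^{2+\epsilon}$ is bounded over the laws $N(0,S)$ with $\|S-I\|\le\epsilon$. For these laws $\|E\Phi\|\le C\|S-I\|$, by Cauchy–Schwarz, because their chi-squared divergence from $N(0,I)$ is $O(\|S-I\|^2)$.

We claim that under both $P_0$ and $P$,
$$
\Big\|\sum_i\Phi(z_i)\Big\|=O_p(\sqrt n),\qquad\sum_i\|\Phi(z_i)\|^2=O_p(n),\qquad\max_i\|\Phi(z_i)\|=o_p(\sqrt n), \tag{10}
$$
and likewise for the $e_i$. Under $P$, condition on $U$. By Lemma A.1, only $O_p(1)$ sites have variance farther than $\epsilon$ from $I$, and they contribute $O_p(1)$. Over the other sites, the sum has conditional mean $O_p(1)$. By (G2) and Lemma A.1, its conditional variance is $O_p(n)$. The moment bound gives the other two statements in (10). Under $P_0$ the same argument applies with no exceptional sites.

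Apply (G1) to the cross-covariance $\mathbf A=(A,\dots,A)$, whose norm is $\sqrt d\,\|A\|$. This gives
$$
g(e,z^1,\dots,z^d)-1=\Big\langle\Phi(e),\ \mathcal M\bigotimes_{l=1}^d(1,\Phi(z^l))\Big\rangle .
$$
Here $\mathcal M$ acts as $(\theta^{-2}\mathbf A)^{(m)}$ on total degree $m\ge1$ and vanishes on degree zero, so $\|\mathcal M\|\le1$. The polynomial map $\mathcal P(b)=\mathcal M(1,b)^{\otimes d}$ has $\mathcal P(0)=0$, and $\mathcal P'(0)$ acts as $d\theta^{-2m}A^{(m)}$ on degree $m$.

Put $\bar\Phi=(n-1)^{-1}\sum_j\Phi(z_j)=O_p(n^{-1/2})$. By multilinearity and (10), uniformly in $i$,
$$
\begin{aligned}
\delta_i&=\Big\langle\Phi(e_i),\mathcal P\Big(\bar\Phi-\frac{\Phi(z_i)}{n-1}\Big)\Big\rangle\\
&=\langle\Phi(e_i),\mathcal P(\bar\Phi)\rangle-\frac{\langle\Phi(e_i),\mathcal P'(0)\Phi(z_i)\rangle}{n-1}+O_p(n^{-3/2})\|\Phi(e_i)\|\|\Phi(z_i)\|.
\end{aligned}
$$
Summing over $i$ gives, under both laws,
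$$
\sum_i\delta_i=\sum_m\langle\xi_{m,n},u_{m,n}\rangle-\frac dn\sum_i\sum_m\langle H_m(e_i),A^{(m)}H_m(z_i)\rangle+o_p(1). \tag{11}
$$
By (10) this is $O_p(1)$. Since $\log\tilde L\le\sum_i\delta_i$, the first assertion follows.

Now work under $P_0$. The second term of (11) converges to a constant $c_1$: apply (G3) to each $m$, and bound the $m$th term in $L^1$ by $dN_m\|A\|^m$. The $e_i$ are i.i.d., so $n^{-1}\sum_i\Phi(e_i)\otimes\Phi(e_i)$ converges in Hilbert–Schmidt norm to the operator that multiplies degree $m$ by $\theta^{2m}$. With (10), this gives
$$
\sum_i\delta_i^2=\sum_m|u_{m,n}|^2+o_p(1),\qquad\max_i|\delta_i|=o_p(1).
$$
Expanding $\log(1+\delta_i)$ proves the second assertion. The last one follows from $E|\xi_{m,n}|^2=N_m$ and $E|u_{m,n}|^2\le CN_m\|A\|^{2m}$. ∎

## Appendix B. Proofs of Theorem 3.1 and Corollary 3.2

By (3), the density of the data given $U$, relative to $P_0$, is $\Delta\prod_ig(e_i,z_{J_{i1}},\dots,z_{J_{id}})$. Given the data, let $\pi$ be the law of the links under which the rows are independent and row $i$ has density $g(e_i,\cdot)/(1+\delta_i)$ relative to the uniform law. Then
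$$
dP_1/dP_0=\tilde L\,E_\pi\Delta. \tag{12}
$$

*Step 1: $P_1$ is contiguous to $P_0$.* For any event $\mathcal E$ determined by the data and any $M>0$,
$$
P_1(\mathcal E)\le P(\Delta>M)+P_1(\tilde L>M)+M^2P_0(\mathcal E).
$$
Lemmas A.2 and A.3 give the claim.

*Step 2: $E_\pi\Delta$ converges in $P_0$-probability to a constant.* Let $\tilde P$ be the probability law with density proportional to $\Delta^{-1}$ relative to $P$. Under $\tilde P$, the links have conditional law $\pi$, and the data have density $\tilde L/E\Delta^{-1}$ relative to $P_0$. By Lemma A.2, $\tilde P(\cdot)\le CP(\cdot)^{1/2}$, and $\Delta$ is bounded in $L^2(\tilde P)$. By Step 1 and the tightness of $\log\tilde L$ under $P_0$, the law of the data under $\tilde P$ is mutually contiguous with $P_0$.

It therefore suffices to approximate $\log\Delta$, arbitrarily well in $P$-probability, by variables whose $\pi$-laws converge to nonrandom limits. We use short cycle counts, as is customary for random graphs (Janson, 1995). By Lemma A.1 we may first truncate (9) at $a\le M$.

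A *cycle* is a cyclic sequence of $r\le M$ distinct links $(i_t,l_t)$ such that $J_{i_tl_t}=i_{t+1}+k_t$ with $|k_t|_\infty\le RM$. Its *type* is $(k_1,\dots,k_r)$ up to rotation, with $k_1\neq0$ when $r=1$. The expected number of cycles is bounded.

With probability $1-O(1/n)$, no two origins $i_t$, from the same cycle or from different cycles, are within distance $3RM$. Indeed, such a configuration has fewer freely chosen locations than links, and each link has probability at most $1/(n-1)$. On this event, a closed walk of length at most $M$ that uses a hidden link winds around a single cycle. By translation invariance, each $t_a$ with $a\le M$ is then a fixed linear combination of the numbers of cycles of each type.

Next, keep only the cycles on which $|e_{i_t}|\le M'$ and $|z_{J_{i_tl_t}}|\le M'$ for all $t$. The variances given $U$ are bounded, so the expected number of discarded cycles is $O(M'^{-2})$.

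For $|e|\le M'$, the functions $g(e,\cdot)$ are uniformly bounded and equicontinuous. The empirical law of the $z_j$ converges to $N(0,I)$. Hence, uniformly over $|e_i|\le M'$ and $j\ne i$,
$$
(n-1)\,\pi(J_{il}=j)=g_1(e_i,z_j)+o_p(1),
$$
where $g_1$ is $g$ with its last $d-1$ arguments integrated against $N(0,I)$. Moreover, any $r$ specified links from such rows have $\pi$-probability $O_p(n^{-r})$, uniformly. So overlapping configurations are negligible under $\pi$ too.

The rows are independent under $\pi$. Up to $o_p(1)$, each joint factorial moment of the retained counts is therefore the corresponding product of the quantities
$$
\frac{d^r}{\sigma n^r}\sum_{i_1,\dots,i_r}\prod_tg_1(e_{i_t},z_{i_{t+1}+k_t})\,1\{|e_{i_t}|\le M',\ |z_{i_{t+1}+k_t}|\le M'\},
$$
where $\sigma$ is the number of rotations fixing the type. Each quantity integrates a bounded, almost everywhere continuous function against a product of empirical laws of $(e_i,z_{i+k})$, so it converges to a constant. The retained counts thus converge under $\pi$ to independent Poisson variables with nonrandom means. This proves Step 2.

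*Step 3: the constant.* By (12), Lemma A.3 and Step 2, there is a constant $c_2\ge0$ such that
$$
dP_1/dP_0=\{c_2+o_p(1)\}\exp\sum_m\ell_m(\xi_{m,n},u_{m,n}).
$$
Multiplying the standard normal density $\phi(\xi_m)$ by $e^{\ell_m}$ gives
$$
\det(I-\Lambda_m)\,\phi\{(I-\Lambda_m)\xi_m-\omega_m\}.
$$
This proves (5) and $Ee^{\ell_m}=1$. Also,
$$
-E\ell_m=\tfrac12\operatorname{tr}\Xi_m+\sum_{r\ge2}r^{-1}\operatorname{tr}\Lambda_m^r, \tag{13}
$$
which is summable in $m$. By Jensen's inequality $\prod_mEe^{\ell_m/2}>0$, so Kakutani's product theorem gives $E\exp\sum_m\ell_m=1$. Step 1 and Le Cam's first lemma force $c_2=1$. The limit is positive, which gives the reverse contiguity. ∎

*Proof of Corollary 3.2.* The first two claims follow from contiguity. Let $\mu_0$ and $\mu_1$ be the conditional means under the null and the alternative, and put $Z=\mu_1-\mu_0$. Subtracting the two model equations gives
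$$
Z-WZD=\eta U(\mu_0-\mathbf 1\nu^T)D.
$$
Since $\sum_j(\sum_iW_{ij})^2=O_p(n)$, the row norms of the left side sum to $O_p(\sqrt n)\|Z\|_F$.

The rows of $(\mu_0-\mathbf 1\nu^T)D$ form a stationary Gaussian field that is independent of $U$. Its limiting variance is nonzero because $BD\ne0$. By (G3) and the independence of the rows of $U$, the average row norm of the right side tends to a positive constant. Thus $n/\|Z\|_F^2=O_p(1)$. Contiguity gives $\|\hat\mu-\mu_0\|_F^2=o_p(n)$ under $P_1$, and the triangle inequality finishes the proof. ∎

## Appendix C. Proof of Theorem 4.1

We first examine an $O_p(n^{-1/2})$ change in the parameters that define $\xi_{m,n}$ and $u_{m,n}$. By Taylor's formula and (G3), each statistic changes by $\sqrt n$ times the parameter change, multiplied by the expected derivative of its summand, plus $o_p(1)$.

The derivative of $H_m(e_i)$ or $H_m(z_i)$ is a sum of products of a Hermite polynomial of degree $m-1$ with an affine function of Gaussian variables. For $m\ge3$ it has mean zero. The derivative of $A^{(m)}$ multiplies the centered vector $H_m(z_i)$. So for $m\ge3$ the statistics change by $o_p(1)$.

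*(i)* Under $P_0$,
$$
\log\frac{dP_{0,h}}{dP_0}=\langle h_1,\xi_{1,n}\rangle+\langle h_2,\xi_{2,n}\rangle-\tfrac12|h|^2+o_p(1).
$$
Standardizing at $h$ shifts $(\xi_{m,n},u_{m,n})$ by a constant plus $o_p(1)$, and centers it under $P_{0,h}$. By Le Cam's third lemma, that constant is $-(h_m,\Lambda_mh_m)$, where $h_m=0$ for $m\ge3$.

Theorem 3.1 applies to each pair $(P_{0,h},P_{1,h})$. In the limit experiment one therefore observes $(\xi_m,\omega_m)_{m\ge1}$. The law of the $\omega_m$ is fixed, and
$$
\xi_m=h_m+\xi_m'\quad\text{(null)},\qquad\xi_m=h_m+(I-\Lambda_m)^{-1}(\xi_m'+\omega_m)\quad\text{(alternative)}. \tag{14}
$$

Pass to a subsequence on which $\varphi_n$ and the statistics converge jointly under $P_0$. Let $\varphi$ be the conditional expectation of the limit of $\varphi_n$ given $(\xi_m,\omega_m)_{m\ge1}$. By the third lemma, the rejection probabilities of $\varphi_n$ converge to those of $\varphi$ in (14), for every $h$.

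Average over $h\sim N(0,\tau^2I)$. As $\tau\to\infty$, the total variation distance between the null and alternative laws of the blocks $m\le2$ tends to zero. These blocks are independent of the others, whose laws are $Q_0$ and $Q_1$. By the Neyman–Pearson lemma, the average power of $\varphi$ is at most $\beta^*+o(1)$. This proves (i).

*(ii)* Estimate $c_0$ and $\Sigma_0$ by the residual mean and covariance, which are $\sqrt n$-consistent under (C4). As shown above, estimation changes the statistic by $o_p(1)$.

Since $\beta^*>\alpha$, the limit $\sum_{m=3}^M\ell_m$ is a nonconstant Gaussian quadratic polynomial for large $M$. Its law is continuous and its support is an interval, so its quantile is continuous in the parameters. By (14), the test converges to the Neyman–Pearson test based on the blocks $3\le m\le M$. The likelihood ratios of these blocks converge in $L^1$ to $dQ_1/dQ_0$, so $\beta_M\to\beta^*$.

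*(iii)* Condition (C5) gives $\sum_k\|F_k\|\le\kappa$. By (4),
$$
\|\Lambda_m\|\le d^{1-m}\kappa^m,\qquad\|\Xi_m\|\le d^{2-2m}(\psi\kappa^2)^m.
$$
Since $\psi\ge1$, (13) yields
$$
\mathrm{KL}(Q_0\|Q_1)\le\frac{d^2}{1-\kappa^3}\sum_{m\ge3}N_m\Big(\frac{\psi\kappa^2}{d^2}\Big)^m. \tag{15}
$$
Pinsker's inequality gives (6). ∎

## Appendix D. Proof of Theorem 4.2

Under the null, $e_i=\Sigma_0^{-1/2}\varepsilon_i$. Let $\zeta_i$ stack $1$, $x_i$, $\sum_jV_{ij}y_j$ and $e_i$. The Neumann series gives $\zeta_i=\zeta_i^X+\sum_jK_{ij}e_j$, where $\zeta_i^X$ depends only on $X$ and $\sup_i\sum_j\|K_{ij}\|\le C$. By Minkowski's inequality, $\sup_iE|\zeta_i|^4\le C$.

By (C4), $\bar r-c_0$ and $\hat\Sigma-\Sigma_0$ are $O_p(n^{-1/2})$. Hence $\hat e_i=e_i+n^{-1/2}\Theta_n\zeta_i$ for a matrix $\Theta_n=O_p(1)$. Substitute this into $n^{-1/2}\sum_i\hat e_{ia_1}\hat e_{ia_2}\hat e_{ia_3}$. The terms with two or three factors $\Theta_n$ are $O_p(n^{-1/2})$. The terms with one factor are $O_p(1)$ times averages $n^{-1}\sum_i\zeta_ie_{ia}e_{ib}$ with $a\ne b$.

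These averages tend to zero, because each of their three parts has mean zero and variance $O(1/n)$:

* The terms $\zeta_i^Xe_{ia}e_{ib}$ are uncorrelated.
* The terms $K_{ii}e_ie_{ia}e_{ib}$ are independent. They are centered because the coordinates of $e_i$ are independent.
* The terms $K_{ij}e_je_{ia}e_{ib}$ with $j\ne i$ are uncorrelated across distinct unordered pairs $\{i,j\}$, and $\sum_{i,j}\|K_{ij}\|^2=O(n)$.

So $\hat e_i$ may be replaced by $e_i$. The $f$ products $e_{ia_1}e_{ia_2}e_{ia_3}$ are centered and orthonormal, and the central limit theorem gives $T_n\Rightarrow\chi_f^2$.

These products are $f$ of the coordinates of $H_3(e_i)$. By contiguity, the replacement remains valid under $P_{1,h}$. By (14), the limit of $\xi_{3,n}$ is then centered Gaussian with covariance at least
$$
(I-\Lambda_3)^{-1}(I-\Lambda_3)^{-T}\succeq\|I-\Lambda_3\|^{-2}I.
$$
The limit of $T_n$ thus stochastically dominates $\|I-\Lambda_3\|^{-2}\chi_f^2$, which is (7). ∎

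## Appendix E. Proof of Theorem 4.3

Since $dAA^T=d^{-1}\sum_kF_k\Psi F_k^T$ has norm at most $\psi\kappa^2/d<1$, condition (C3) holds. In this appendix, constants do not depend on $q$ or $d$.

*Upper bounds on the power.* We have $N_m\le q^m$. So the right side of (15) is at most $Cq^3/d^4$ whenever $q\psi\kappa^2/d^2\le1/2$. This proves (i).

Suppose that $q/d^{4/3}$ is bounded along a subsequence. The preceding estimate covers all large $d$. The remaining pairs $(q,d)$ form a finite set, on which the series (15) converges. Thus $\mathrm{KL}(Q_0\|Q_1)$ is bounded. By data processing,
$$
\mathrm{KL}(Q_0\|Q_1)\ge\alpha\log\frac{\alpha}{\beta^*}+(1-\alpha)\log\frac{1-\alpha}{1-\beta^*}.
$$
So $\beta^*$ stays away from one along the subsequence, which is the necessity in (ii).

*Sufficiency in (ii).* Let $\vartheta=E|\omega_3|^2$, and note that $\|\operatorname{Var}\omega_3\|\le\|\Xi_3\|\le1$. Under $Q_0$, the statistic $\langle(I-\Lambda_3)\xi_3,\omega_3\rangle$ has mean zero and variance at most $4\vartheta$. Under $Q_1$ it equals $\langle\xi_3',\omega_3\rangle+|\omega_3|^2$, which has mean $\vartheta$ and variance at most $3\vartheta$. By Chebyshev's inequality, it suffices to show that $\vartheta\ge q^3/(Cd^4)$ for large $q$.

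In terms of Wick products, under $P_0$,
$$
u_{3,n}=d^{-2}(6n)^{-1/2}\sum_i:\!\Big\{\sum_lF_l(e_{i+l}+\Sigma_0^{-1/2}B^Tx_{i+l})\Big\}^{\otimes3}\!:.
$$
For $k\ne0$, collect the terms with two factors $e_j$ and one factor $e_{j+k}$, over all $j$. These components are orthogonal to each other, to the remaining terms and to $\xi_{3,n}$. Let $\mathsf S$ be the projection onto symmetric tensors, and put $M_k=\sum_lF_l\otimes F_l\otimes F_{l+k}$. The $k$th component is
$$
3d^{-2}(6n)^{-1/2}\sum_j\mathsf SM_k(:\!e_j^{\otimes2}\!:\otimes\, e_{j+k}).
$$
Computing its variance and letting $n\to\infty$ gives
$$
\vartheta\ge3d^{-4}\sum_{k\ne0}\|\mathsf SM_k\mathsf S\|_F^2. \tag{16}
$$

The matrix $F_l$ is the scalar function $F_l(t)=\eta t\sum_av^{*a}(l)\{(1-\eta)t\}^a$ evaluated at $\Sigma_0^{-1/2}D^T\Sigma_0^{1/2}$. Take a unitary basis in which the latter matrix is triangular, with diagonal $\lambda_1,\dots,\lambda_q$. Consider the normalized symmetrization of three distinct basis vectors $a_1,a_2,a_3$. By triangularity, the diagonal entry of $\mathsf SM_k\mathsf S$ at this tensor is $\chi_k(\lambda_{a_1},\lambda_{a_2},\lambda_{a_3})$. Here $\chi_k(t_1,t_2,t_3)$ is the average of $\sum_lF_l(t_1)F_l(t_2)F_{l+k}(t_3)$ over the six orderings of its arguments. With $\chi=\sum_{k\ne0}|\chi_k|^2$, (16) gives
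$$
\vartheta\ge3d^{-4}\sum_{a_1<a_2<a_3}\chi(\lambda_{a_1},\lambda_{a_2},\lambda_{a_3}). \tag{17}
$$

The function $\chi$ is continuous on $\{|t|\le\rho\}^3$ and depends only on $v$ and $\eta$. We claim that $\chi(t,t,t)>0$ for $t\ne0$. The Fourier transform of $l\mapsto F_l(t)$ is
$$
\hat F=\frac{\eta t}{1-(1-\eta)t\hat v}.
$$
If $\chi(t,t,t)=0$, then $\widehat{F^2}(-\theta)\hat F(\theta)$ is constant in $\theta$, so $\widehat{F^2}$ is a trigonometric polynomial. Then $F_l(t)$ has finite support in $l$, and $1-(1-\eta)t\hat v$ is invertible among Laurent polynomials. Only monomials are invertible, and this polynomial has constant term one and another nonzero term. The claim follows.

By compactness, $\chi$ is bounded away from zero on all sufficiently close triples in the annulus $\rho'\le|t|\le\rho$. Cover the annulus by a fixed number of small cells. One cell contains a fixed fraction of the $q$ eigenvalues, so (17) gives $\vartheta\ge q^3/(Cd^4)$ for large $q$.

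*Part (iii).* Each $F_k$ is now positive semidefinite, and $F_0\succeq\eta\rho'I$. Hence $(\eta\rho')^3d^{-2}I\preceq\Lambda_3\preceq\kappa^3I$, and $\|I-\Lambda_3\|\le1-(\eta\rho')^3/d^2$. Since $\chi^2_{f,\alpha}=f+O(\sqrt f)$, the bound (7) tends to one when $\sqrt f/d^2\to\infty$. This holds when $q/d^{4/3}\to\infty$. ∎
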